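\documentclass[a4paper,11pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[hmargin=2.5cm,vmargin=3cm]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\setlist[enumerate,1]{label=(\roman*)}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\BV}{BV}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\TVp}{\TV_{\phi}}
\newcommand{\TVpt}{\TV_{\phi,\theta}}
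\newcommand{\Lpt}{\Lambda_{\phi,\theta}}

\title{Which inputs minimize a one-dimensional\\ linear or nonlinear total variation problem?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a datum $g$ of bounded variation on a bounded interval minimizes $\TV(u)+\lambda\|u-g\|_p^\gamma$. For every $g$, every $p\in[1,\infty]$ and every $\gamma>0$, the least such $\lambda$ is computed exactly from the level sets of $g$. This removes the piecewise monotonicity and growth assumptions from a theorem of Lussardi, Morandotti and Stra, and replaces their sufficient condition by a characterization. For a nonlinear total variation with convex bulk density and linear jump cost, the threshold is identified up to a factor $2$, again for all data. For concave jump costs we give a necessary and sufficient condition for minimality at large $\lambda$, provided that $g$ is piecewise $\alpha$-H\"older, $p<\infty$, $\gamma\le p\alpha/(p\alpha+1)$, and the jump cost is close enough to linear at the origin. If $g$ is also piecewise convex or concave, this condition involves only the two nonlinearities and the heights of the jumps.
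\end{abstract}

\tableofcontents

\section{Introduction}

The denoising model of Rudin, Osher and Fatemi \cite{ROF} alters every nonconstant input, however large the weight of its quadratic fidelity term. Other fidelity terms can return the input unchanged; see \cite{CE} for the $L^1$ norm and \cite{CFZ} for the role of the exponents.

Let $I=(a,b)$ be bounded, $g\in\BV(I)$, $p\in[1,\infty]$ and $\lambda,\gamma>0$. Lussardi, Morandotti and Stra \cite{LMS} considered
\[
F(u)=\TV(u)+\lambda\|u-g\|_p^\gamma ,
\]
and the functional obtained on replacing $\TV$ by
\begin{equation}\label{eq:nonlinear}
\TVpt(u;I)=\int_I\phi(|u'|)\dd x+|D^cu|(I)+\sum_{x\in J_u}\theta(|[u](x)|),
\end{equation}
with $\phi$ convex and $\theta$ concave. We take up two questions raised by their work:
\begin{enumerate}[label=Q\arabic*:]
\item Which inputs minimize $F$ for large $\lambda$, and how large must $\lambda$ be?
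\item What is the answer for the nonlinear total variation?
\end{enumerate}

The main theorem of \cite{LMS}, Theorem 3.10, concerns data which are monotone on each of finitely many intervals and have at most $\alpha$-growth at the ends of these intervals. Such a datum is the minimizer for large $\lambda$ if
\[
\gamma\le\gamma_\alpha:=\Bigl(1+\frac1{p\alpha}\Bigr)^{-1}.
\]
If $\gamma>\gamma_\alpha$, growth of at least order $\alpha$ at an endpoint of $I$ rules out minimality \cite[Theorem 3.4]{LMS}. In the nonlinear case \cite{LMS} contains obstructions to minimality, and leaves open the problem of finding sufficient conditions in terms of $\phi$ and $\theta$.

The inequality expressing the minimality of $g$ is also known as a variational source condition. Miller \cite[Theorem 3]{Mil} showed that, for a Hilbert norm and a convex regularizer, it is equivalent to a rate for the defect of the Tikhonov functional studied in \cite{HKM}. For $\ell^1$ regularization such rates are characterized by weak sequence spaces \cite{MH}; our answer to Q1 is a geometric counterpart for $\TV$. Two extreme cases of it are close to known results: $p=\gamma=1$ belongs to the level set theory of \cite{CE}, and for $p=\infty$ the relevant defect was expressed through level crossings by {\L}ochowski \cite{Loc}. For $\phi=\Id$, concave $\theta$ and quadratic fidelity, see \cite{GKKS}.

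In the linear case we use the classical decomposition into level set problems \cite{CE,Cha}, each of which we reduce to a finite maximization. In the nonlinear case we use a Crofton formula, a competitor modelled on the taut string in a tube of variable width \cite{GO}, a stopping time argument of Calder\'on--Zygmund type, and the Modica--Mortola inequality \cite{Mod}.

Section~\ref{sec:prelim} contains the definitions and the level set computation. Section~\ref{sec:linear} answers Q1, and Section~\ref{sec:nonlinear} treats Q2.

\subsection{Main results and open questions}

An \emph{excursion} of $g$ at level $\ell$ is a maximal proper subinterval $J$ on which $g-\ell$ keeps its sign. Its \emph{mass} is $\int_J|g-\ell|^{p-1}$, or $\esssup_J|g-\ell|$ if $p=\infty$.

\begin{itemize}
\item Linear total variation. Theorem~\ref{thm:linear} gives the exact threshold for $\lambda$, with no assumption on $g\in\BV(I)$. For $\gamma\le1$ and $\gamma<p<\infty$ it shows that $g$ is a minimizer for large $\lambda$ if and only if
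\[
\int_\R\#\{\text{excursions at level $\ell$ with mass}\le t\}\dd\ell=O\bigl(t^{\gamma/(p-\gamma)}\bigr)\qquad\text{as }t\to0^+ .
\]
Corollary~\ref{cor:monotone} turns \cite[Theorem 3.10]{LMS} into an equivalence. Corollary~\ref{cor:smooth} finds the sharp exponent $\gamma=\mu/(1+\mu)$ for the class $C^{1,\mu}$, whose members may oscillate infinitely often.

\item Nonlinear total variation. For $\theta=\Id$, Theorem~\ref{thm:convex} determines the threshold up to a factor $2$ for all $g$, $\phi$, $p$ and $\gamma$. For concave $\theta$, Theorem~\ref{thm:general} characterizes minimality at large $\lambda$ when $g$ is piecewise $\alpha$-H\"older, $p<\infty$, $\gamma\le\gamma_\alpha$ and \eqref{eq:theta} holds. The last assumption is satisfied whenever $\theta(t)=t+O(t^2)$. Corollary~\ref{cor:explicit} gives, under the same assumptions, an explicit criterion for piecewise convex or concave data. It provides sufficient conditions of the kind asked for in \cite[Section 1.1]{LMS}, and they are also necessary.
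\end{itemize}

For $\theta\ne\Id$ we do not characterize minimality outside the hypotheses of Theorem~\ref{thm:general}. In particular, data that are not piecewise H\"older and exponents $\gamma>\gamma_\alpha$ remain open, apart from the obstruction in Theorem~\ref{thm:notmin}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions and basic properties}

Functions equal almost everywhere are identified, and $\TV(u)=|Du|(I)$. This is the pointwise variation used in \cite{LMS}, computed on a regular representative. We write $u^\pm$ for the one-sided limits, $u_*=u^-\wedge u^+$, $u^*=u^-\vee u^+$, and $P$ for the perimeter in $I$. We use the coarea formula $\TV(u)=\int_\R P(\{u>\ell\})\dd\ell$, which also shows that a bounded function is in $\BV$ when the integral is finite \cite[Theorem 3.40]{AFP}.

As in \cite{LMS}, the functions $\phi,\theta:[0,\infty)\to[0,\infty)$ in \eqref{eq:nonlinear} are non-decreasing and vanish at $0$, $\phi$ is convex, $\theta$ is concave, and
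\[
\lim_{t\to\infty}\phi(t)/t=\lim_{t\to0^+}\theta(t)/t=1 .
\]
Thus both are $1$-Lipschitz, $\theta$ is subadditive, $\phi(t)/t$ is non-decreasing and $\theta(t)/t$ is non-increasing. The conjugate $\phi^*(z)=\sup_{t\ge0}(zt-\phi(t))$ is finite, non-negative and non-decreasing on $[0,1)$. We abbreviate $\TVp=\TV_{\phi,\Id}$.

\begin{definition}
The \emph{threshold} of $g\in\BV(I)$ is
\[
\Lpt(g)=\sup_{u\in\BV(I),\ u\ne g}\frac{\TVpt(g)-\TVpt(u)}{\|u-g\|_p^\gamma}\in[0,\infty].
\]
We write $\Lambda_\phi$ if $\theta=\Id$, and $\Lambda$ if $\phi=\theta=\Id$.
\end{definition}

The input is a minimizer exactly when $\lambda\ge\Lpt(g)$, and it is the only one when $\lambda>\Lpt(g)$. The numerator is at most $\TVpt(g)$. Hence finiteness need only be tested on functions with $\TVpt(u)\le\TVpt(g)$ and $\|u-g\|_p$ small, and it persists when $\gamma$ decreases or $p$ increases.

For almost every $\ell$ the set $\{g=\ell\}$ is null, and $n_\ell=P(\{g>\ell\})<\infty$ points divide $I$ into open intervals on which $g-\ell$ has alternating signs. Discard the countably many levels that are local minimum values of $g_*$ or local maximum values of $g^*$. At the remaining levels, called \emph{generic}, these intervals are exactly the components of $\{g_*>\ell\}$ and of $\{g^*<\ell\}$.

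\begin{definition}
If $\ell$ is generic and $n_\ell\ge1$, the above intervals are the \emph{excursions} at level $\ell$. The \emph{weight} $w(J)\in\{1,2\}$ of an excursion is the number of its endpoints in $I$, and its \emph{height} is $h(J)=\esssup_J|g-\ell|$. Its \emph{mass} is
\[
m(J)=\int_J|g-\ell|^{p-1}\dd x\quad(p<\infty),\qquad m(J)=h(J)\quad(p=\infty).
\]
A family of excursions at one level is \emph{separated} if no two of its members are adjacent. The empty family is allowed.
\end{definition}

Fix $t>0$ and set $f_t=0$ on $(-\infty,0]$. For $r>0$ let $f_t(r)=r^{p-1}/t$ if $p<\infty$. If $p=\infty$, let $f_t(r)=0$ for $r\le t$ and $f_t(r)=\infty$ for $r>t$. Put $c_\ell(A)=\int_Af_t(|g-\ell|)\dd x$, so that $c_\ell(J)=m(J)/t$ for finite $p$. Define\footnote{Among generic levels with a given number of division points, these points depend continuously on the level. This gives the measurability of the integrands, here and in \eqref{eq:caps}.}
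\begin{equation}\label{eq:KN}
K(t)=\int_\R\max_{S\text{ separated}}\ \sum_{J\in S}\bigl(w(J)-c_\ell(J)\bigr)\dd\ell,
\qquad
N(t)=\int_\R\#\{J:m(J)\le t\}\dd\ell ,
\end{equation}
where $J$ ranges over excursions at level $\ell$. The excursions of one sign form a separated family. So the maximum lies between $\frac12\sum_J(w(J)-c_\ell(J))_+$ and twice this number, and
\begin{equation}\label{eq:compare}
\tfrac14N(t/2)\le K(t)\le2N(2t)\quad(p<\infty),\qquad
\tfrac12N(t)\le K(t)\le2N(t)\quad(p=\infty).
\end{equation}

\subsection{Technical results}

\begin{lemma}\label{lem:level}
Let $\ell$ be generic and $G_\ell=\{g>\ell\}$. The minimum of $\mathcal G_\ell(E)=P(E)+c_\ell(E\triangle G_\ell)$ over measurable $E\subset I$ is
\[
n_\ell-\max_{S\text{ separated}}\sum_{J\in S}\bigl(w(J)-c_\ell(J)\bigr).
\]
\end{lemma}

\begin{proof}
If $S$ is separated, then $P(G_\ell\triangle\bigcup S)=n_\ell-\sum_{J\in S}w(J)$. So the stated value is attained.

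Conversely, let $E$ be given and $n_\ell\ge1$. Call an excursion \emph{lost} if it is contained in $E\triangle G_\ell$ up to a null set, and \emph{kept} otherwise. It suffices to find a separated family $S$ of lost excursions with $P(E)\ge n_\ell-\sum_{J\in S}w(J)$. If all excursions are lost, take the positive ones.

Otherwise, $P(E)$ is at least the number $n'$ of sign changes in the sequence of kept excursions. For each maximal run of consecutive lost excursions choose a kept neighbor, and put in $S$ the members of the run whose sign is opposite to that neighbor's. This family is separated. Reversing the signs of its members leaves exactly $n'$ sign changes, so $n'=n_\ell-\sum_{J\in S}w(J)$.
\end{proof}

Let $\Phi_t(u)=\|u-g\|_p^p/(pt)$ if $p<\infty$. If $p=\infty$, let $\Phi_t(u)=0$ when $\|u-g\|_\infty\le t$, and $\Phi_t(u)=\infty$ otherwise.

\begin{proposition}\label{prop:defect}
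For every $t>0$,
\[
\max_{u\in\BV(I)}\bigl(\TV(g)-\TV(u)-\Phi_t(u)\bigr)=K(t).
\]
\end{proposition}

\begin{proof}
We have $\Phi_t(u)=\int_I\int_0^{|u-g|}f_t(r)\dd r\dd x$. By Fubini's theorem and the coarea formula,
\[
\TV(u)+\Phi_t(u)=\int_\R\mathcal G_\ell(\{u>\ell\})\dd\ell .
\]
By Lemma~\ref{lem:level}, it remains to find $u$ such that $\{u>\ell\}$ minimizes $\mathcal G_\ell$ for almost every $\ell$. We use the usual submodularity argument.

The minimizers of $\mathcal G_\ell$ have perimeter at most $n_\ell$ and form a compact subset of $L^1$. Let $E_\ell$ be one of largest measure. For generic $\ell<\ell'$ and any $E,E'$,
\[
\mathcal G_\ell(E\cup E')+\mathcal G_{\ell'}(E\cap E')\le\mathcal G_\ell(E)+\mathcal G_{\ell'}(E').
\]
Indeed, the perimeter is submodular. The other integrands differ only on $E'\setminus E$, where
\[
f_t(\ell-g)+f_t(g-\ell')\le f_t(g-\ell)+f_t(\ell'-g)
\]
because $f_t$ is non-decreasing. Consequently $E_\ell\cup E_{\ell'}$ minimizes $\mathcal G_\ell$, and $E_{\ell'}\subset E_\ell$ up to a null set. Also $E_\ell=G_\ell\in\{I,\emptyset\}$ for large $|\ell|$.

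Take a countable dense set $D$ of generic levels, and let $u(x)=\sup\{\ell\in D:x\in E_\ell\}$. Then $u$ is essentially bounded, and $\{u>\ell\}\subset E_\ell\subset\{u\ge\ell\}$ up to null sets for each generic $\ell$. Thus $\{u>\ell\}=E_\ell$ for almost every $\ell$. Finally $u\in\BV(I)$, since $P(E_\ell)\le n_\ell$.
\end{proof}

Let $\nu$ be one half of the distributional second derivative of $y\mapsto\phi(|y|)$. It is a symmetric probability measure on $\R$, and $\nu=\delta_0$ if $\phi=\Id$.

\begin{lemma}[Crofton formula]\label{lem:crofton}
For $g,u\in\BV(I)$,
\[
\TVp(g)-\TVp(u)=\int_\R\bigl(\TV(g-\sigma x)-\TV(u-\sigma x)\bigr)\dd\nu(\sigma).
\]
\end{lemma}

\begin{proof}
We have $\phi(|y|)=\int(|y-\sigma|-|\sigma|)\dd\nu(\sigma)$, since both sides are even, vanish at $0$ and have second derivative $2\nu$. Apply this to $g'$ and $u'$, and use $\TV(u-\sigma x)=\int_I|u'-\sigma|\dd x+|D^su|(I)$.
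\end{proof}

\section{Linear \texorpdfstring{$\TV$}{TV}}\label{sec:linear}

We first compute $\Lambda(g)$, and then apply the result to particular classes of inputs. For $\gamma<p$ set
\[
q=\frac\gamma p,\qquad
s=\begin{cases}\gamma/(p-\gamma)&p<\infty,\\ \gamma&p=\infty,\end{cases}
\qquad
c_{p,\gamma}=\gamma^{-q}(1-q)^{-(1-q)} .
\]

\subsection{The exact threshold}

\begin{theorem}\label{thm:linear}
Let $g\in\BV(I)$ be nonconstant, $p\in[1,\infty]$ and $\gamma>0$.
\begin{enumerate}
\item If $\gamma\le1$ and $\gamma<p$, then
\[
\Lambda(g)=c_{p,\gamma}\Bigl(\sup_{t>0}\frac{K(t)}{t^s}\Bigr)^{1-q}.
\]
Moreover,
\[
\tfrac14[g]\le\Lambda(g)\le4[g],\qquad\text{where}\quad[g]=\Bigl(\sup_{t>0}\frac{N(t)}{t^s}\Bigr)^{1-q}.
\]
In particular, $g$ is the unique minimizer of $F$ for all large $\lambda$ if $N(t)=O(t^s)$ as $t\to0^+$. Otherwise it is not a minimizer for any $\lambda$.
\item If $p=\gamma=1$, then $\Lambda(g)=\esssup_\ell\max_Jw(J)/|J|$, an empty maximum being $0$.
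\item If $\gamma>1$, then $\Lambda(g)=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $p<\infty$. Since $s(1-q)=q$, the weighted arithmetic--geometric mean inequality and its equality case give
\begin{equation}\label{eq:young}
\inf_{t>0}\Bigl(At^s+\frac{r^p}{pt}\Bigr)=c_{p,\gamma}A^{1-q}r^\gamma\qquad(A,r\ge0).
\end{equation}
By Proposition~\ref{prop:defect}, the bound $K(t)\le At^s$ for all $t$ is therefore equivalent to
\[
\TV(g)-\TV(u)\le c_{p,\gamma}A^{1-q}\|u-g\|_p^\gamma\qquad\text{for all }u\in\BV(I).
\]
For $p=\infty$ the same equivalence is immediate. This proves the formula.

Since $q\le\gamma\le1$, we have $1\le c_{p,\gamma}\le q^{-q}(1-q)^{-(1-q)}\le2$. Together with \eqref{eq:compare} this gives the comparison with $[g]$. Only small $t$ matter for finiteness, because $N\le2\TV(g)$.

(ii) By Proposition~\ref{prop:defect}, $g$ is a minimizer if and only if $K(1/\lambda)=0$. This means that $w(J)\le\lambda|J|$ for all excursions at almost every level.

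(iii) Test with $u=(1-\eps)g$ and let $\eps\to0^+$.
\end{proof}

\subsection{Inputs that are not minimizers}

A single excursion already gives an obstruction. Let
\[
B(g)=\sup_Jh(J)^{1-\gamma}|J|^{-\gamma/p},
\]
the supremum being over the excursions at all generic levels.

\begin{proposition}\label{prop:single}
For every nonconstant $g\in\BV(I)$ we have $\Lambda(g)\ge B(g)$.
\end{proposition}

\begin{proof}
Let $J$ be a positive excursion at level $\ell$; negative ones are symmetric. Let $u=\ell$ on $J$ and $u=g$ elsewhere. At each generic level between $\ell$ and $\ell+h(J)$, at least one component of the superlevel set is deleted and the rest are unchanged. The other levels are unaffected. Hence $\TV(g)-\TV(u)\ge h(J)$, while $\|u-g\|_p\le h(J)|J|^{1/p}$.
\end{proof}

In general, many small excursions can act together.

\begin{example}\label{ex:bumps}
Let $\mu\in[0,1]$, and let $\chi\in C_c^\infty((0,1))$ be non-negative with maximum $1$. Choose disjoint intervals $U_k\subset I$ of length comparable to $k^{-2}$. In $U_k$ place $\lfloor2^k|U_k|\rfloor$ translates of $2^{-k(1+\mu)}\chi(2^kx)$ with disjoint supports. Their sum $g_\mu$ is Lipschitz, and belongs to $C^{1,\mu}(\bar I)$ if $\mu>0$.

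For large $k$, deleting the bumps in $U_k$ lowers $\TV$ by at least $ck^{-2}2^{-k\mu}$ and changes the function by at most $2^{-k(1+\mu)}$. Thus $\Lambda(g_\mu)=\infty$ for every $p$ and every $\gamma>\mu/(1+\mu)$. In particular, $g_0$ has at most linear growth at every point, but is not a minimizer for any $p,\gamma,\lambda$.
\end{example}

\subsection{Inputs that are minimizers}

For piecewise monotone data, Proposition~\ref{prop:single} describes the only obstruction.

\begin{corollary}\label{cor:monotone}
Let $a=x_0<\dots<x_n=b$, and let $g\in\BV(I)$ be nonconstant and monotone on each $I_i=(x_{i-1},x_i)$. For $p\in[1,\infty]$ and $\gamma\in(0,1]$,
\[
B(g)\le\Lambda(g)\le16\,n^{1-\gamma/p}B(g).
\]
\end{corollary}

\begin{proof}
Write $B=B(g)$ and assume that it is finite. The case $p=\gamma=1$ follows from Theorem~\ref{thm:linear}(ii), so let $\gamma<p$.

At a given level, each $I_i$ meets at most one positive excursion. The height of a positive excursion equals $\sup_{I_i}g-\ell$ for some $I_i$ that meets it. The same holds for negative excursions, with infima. Therefore
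\begin{equation}\label{eq:count}
\int_\R\#\{J:h(J)\le h\}\dd\ell\le2nh\qquad(h>0).
\end{equation}
If $p=\infty$, this gives $N(t)\le2n\min\{t,\sup_Jh(J)\}\le2nBt^\gamma$, and Theorem~\ref{thm:linear} applies.

Let $p<\infty$, and let $J$ be a positive excursion of height $h$ at level $\ell$. For generic $\ell'\in(\ell,\ell+h)$, it contains an excursion at level $\ell'$ of height $\ell+h-\ell'$. The length of the latter is at least $((\ell+h-\ell')^{1-\gamma}/B)^{1/q}$. Letting $\ell'\to\ell+h/2$, we obtain
\[
m(J)\ge(h/2)^{p-1}\bigl((h/2)^{1-\gamma}/B\bigr)^{1/q}=(h/2)^{1/s}B^{-1/q}.
\]
Negative excursions satisfy the same bound. By \eqref{eq:count}, $N(t)\le4nB^{1/(1-q)}t^s$. Hence $\Lambda(g)\le4(4n)^{1-q}B$.
\end{proof}

\begin{remark}
Suppose that $g$ has at most $\alpha$-growth at the ends of each $I_i$, meaning that it differs from its one-sided limit there by at most $C\,\mathrm{distance}^\alpha$. Then $|J|\ge c\,h(J)^{1/\alpha}$ for every excursion, so $B(g)<\infty$ when $\gamma\le\gamma_\alpha$. This recovers \cite[Theorem 3.10]{LMS}, with a different bound on $\lambda$. Growth is needed only at local extrema, and at a continuous interior extremum it is needed on one side only.
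\end{remark}

\begin{corollary}\label{cor:smooth}
Let $\mu\in(0,1]$ and $p\in[1,\infty]$. Then $\Lambda(g)<\infty$ for all $g\in C^{1,\mu}(\bar I)$ if and only if $\gamma\le\mu/(1+\mu)$.
\end{corollary}

\begin{proof}
Necessity is Example~\ref{ex:bumps}. For sufficiency we may take $p=1$ and $\gamma=\mu/(1+\mu)$, so that $s=\mu$ and $m(J)=|J|$. Let $Z_t$ be the set of points of $I$ within distance $t$ of $\partial I$ or of a zero of $g'$. By Rolle's theorem, every excursion of length at most $t$ has an endpoint in $Z_t$. The area formula gives
\[
N(t)\le2\int_{Z_t}|g'|\dd x\le C(t+t^\mu),
\]
and Theorem~\ref{thm:linear} applies.
\end{proof}

\section{Nonlinear \texorpdfstring{$\TVpt$}{TV}}\label{sec:nonlinear}

We begin with lower bounds for the energy of a transition. We then find two obstructions to minimality, and finally prove the characterizations. The letter $C$ denotes constants that may depend on $g,\phi,\theta$ and the exponents, but not on the competitor.

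\subsection{Transitions of prescribed height}

The first lemma is a variant of \cite[Theorem 4.1 and Proposition 4.6]{LMS}.

\begin{lemma}\label{lem:transition}
Let $U=(c,d)$ have length $r$, and let $u\in\BV(U)$ satisfy $|u^-(d)-u^+(c)|\ge H>0$. Put $\kappa=\theta(H)/H$. Then:
\begin{enumerate}
\item $\TVpt(u;U)\ge\kappa r\phi(H/r)\ge r\phi(H/r)-(H-\theta(H))$;
\item $\TVpt(u;U)\ge zH-r\phi^*(z)$ for $0\le z\le\kappa$;
\item $\TVpt(u;U)\ge r\phi(H/r)$ if $\phi'_-(H/r)\le\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $j=\min\{|D^su|(U),H\}$. Jensen's inequality and the subadditivity of $\theta$ give
\[
\TVpt(u;U)\ge r\phi\Bigl(\frac{H-j}r\Bigr)+\theta(j)\ge r\phi\Bigl(\frac{H-j}r\Bigr)+\kappa j .
\]
For (i), use that $\kappa\le1$ and that $\phi$ is $1$-Lipschitz. For (ii), use the definition of $\phi^*$. For (iii), use the convexity of $\phi$.
\end{proof}

If $\theta(H)=H$, a jump of height $H$ may profit from being spread out, and the fidelity term has to be taken into account. For $p<\infty$ and $\gamma\le p/(p+1)$, the relevant condition is
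\begin{equation}\label{eq:phi}
\begin{cases}
t-\phi(t)=O(t^{1-\gamma/p})\quad\text{as }t\to\infty&\text{if }\gamma<p/(p+1),\\[3pt]
\displaystyle\int_0^1\phi^*(z)^{1/p}\dd z<\infty&\text{if }\gamma=p/(p+1).
\end{cases}
\end{equation}
For $y\ge0$ and $H,t>0$, put
\[
\zeta(y)=\inf_{\tau>0}\frac{\phi(\tau)+y}\tau\in[0,1],\qquad
R_H(t)=\int_0^H\bigl(1-\zeta(y^p/t)\bigr)\dd y .
\]

\begin{lemma}\label{lem:layer}
Let $p<\infty$, $\gamma\le p/(p+1)$ and $H>0$.
\begin{enumerate}
\item $\sup_{t>0}R_H(t)/t^s<\infty$ if and only if \eqref{eq:phi} holds.
\item Suppose that $\theta(H)=H$, and that $u\in\BV((c,d))$ satisfies $|u^+(c)|\le\delta$ and $|u^-(d)-H|\le\delta$. Then, for every $t>0$,
\[
\TVpt(u;(c,d))\ge H-2\delta-2R_H(t)-\frac1t\int_c^d\dist(u,\{0,H\})^p\dd x .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\zeta(y)\ge z$ exactly when $\phi^*(z)\le y$. By Fubini's theorem,
\[
R_H(t)=\int_0^1\min\bigl\{H,(t\phi^*(z))^{1/p}\bigr\}\dd z .
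\]
If $\gamma=p/(p+1)$, then $s=1/p$, and $R_H(t)/t^s$ increases to $\int_0^1(\phi^*)^{1/p}$ as $t\downarrow0$.

Otherwise $sp<1$ and $1-\gamma/p=1/(1+s)$. Since $\phi^*(1-y)=\sup_\tau(\tau-\phi(\tau)-y\tau)$, condition \eqref{eq:phi} is equivalent to $\phi^*(1-y)\le Cy^{-1/s}$ for $y\in(0,1)$. This bound implies
\[
R_H(t)\le Ht^s+Ct^{1/p}\int_{t^s}^\infty y^{-1/(sp)}\dd y\le Ct^s .
\]
Conversely, suppose $R_H(t)\le Ct^s$ for all $t$. If $\phi^*(1-y)>0$, the choice $t=1/\phi^*(1-y)$ gives $\min\{H,1\}\,y\le R_H(t)\le C\phi^*(1-y)^{-s}$, which is the required bound.

(ii) Let $W(y)=\dist(y,\{0,H\})^p/t$. Define $Z$ by $Z(0)=0$, $Z'=\zeta\circ W$ on $(0,H)$, and $Z'=0$ elsewhere. It is $1$-Lipschitz, takes values in $[0,H]$, and $Z(H)\ge H-2R_H(t)$. By the chain rule \cite[Theorem 3.99]{AFP},
\[
|(Z\circ u)'|\le\zeta(W(u))|u'|\le\phi(|u'|)+W(u)\quad\text{a.e.},\qquad|D^c(Z\circ u)|\le|D^cu| .
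\]
Since $\theta=\Id$ on $[0,H]$, we also have $|[Z\circ u]|\le\min\{|[u]|,H\}\le\theta(|[u]|)$. Therefore
\[
\TVpt(u;(c,d))+\int_c^dW(u)\dd x\ge\TV(Z\circ u;(c,d))\ge Z(H)-2\delta .\qedhere
\]
\end{proof}

\subsection{Inputs that are not minimizers}

\begin{theorem}\label{thm:notmin}
Let $g\in\BV(I)$ satisfy $g(x)-g^+(a)\ge c(x-a)^\alpha$ near $a$, with $c,\alpha>0$. If
\[
r^{1-\gamma(\alpha+1/p)}\phi(cr^{\alpha-1})\to\infty\qquad\text{as }r\to0^+,
\]
then $\Lpt(g)=\infty$. In particular this holds for every $\gamma>\gamma_\alpha$ if $\alpha<1$, or if $\alpha=1$ and $\phi(c)>0$.
\end{theorem}

\begin{proof}
Assume $g^+(a)=0$. There are continuity points $y$ arbitrarily close to $a$ such that $H:=g(y)\ge\frac12\esssup_{(a,y)}g$. Then $r:=(H/c)^{1/\alpha}\ge y-a$, and $r\to0$ as $y\to a$. Let $u=H$ on $(a,y)$ and $u=g$ elsewhere. We have $\|u-g\|_p\le Hr^{1/p}=cr^{\alpha+1/p}$. By Lemma~\ref{lem:transition}(i),
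\[
\TVpt(g)-\TVpt(u)=\TVpt(g;(a,y))\ge\frac{\theta(H)}H\,r\phi(cr^{\alpha-1}).
\]
Since $\theta(H)/H\to1$, the conclusion follows.
\end{proof}

For comparison, when $\phi(t)$ behaves like $t^\eta$ at the origin with $\eta>1$, \cite[Theorem 4.9]{LMS} requires $\gamma>\eta\gamma_\alpha$. The second obstruction comes from jumps.

\begin{proposition}\label{prop:jump}
Let $p<\infty$, $\alpha\in(0,1]$ and $\gamma\le\gamma_\alpha$. Suppose that $g\in\BV(I)$ has a jump of height $H>0$ with $\theta(H)=H$, and is $\alpha$-H\"older on an open interval immediately to its right. If $\Lpt(g)<\infty$, then \eqref{eq:phi} holds.
\end{proposition}

\begin{proof}
Normalize so that the jump is at $0$, with $g^-(0)=0$ and $g^+(0)=H$. We claim that every simple function $\tau:(0,H)\to(0,\infty)$ satisfies
\begin{equation}\label{eq:slopes}
\int_0^H\Bigl(1-\frac{\phi(\tau)}\tau\Bigr)\dd y\le C\eps^\gamma,\qquad\text{where}\quad\eps^p=\int_0^H\frac{y^p}{\tau(y)}\dd y .
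\end{equation}
The left side is at most $H$, so we may assume $\eps$ small. Let $\delta=\eps^{\gamma_\alpha}$, so that $\eps^p=\delta^{p+1/\alpha}$. Then
\[
r:=\int_\delta^H\frac{\dd y}{\tau(y)}\le\delta^{-p}\eps^p=\delta^{1/\alpha}.
\]
Let $v:[0,r]\to[\delta,H]$ be the inverse of $y\mapsto\int_y^H1/\tau$. It is Lipschitz and decreasing, and $|v'|=\tau(v)$ almost everywhere.

Set $u=H-v$ on $(0,r)$ and $u=g$ elsewhere. Then $u$ is continuous at $0$, and its jump at $r$ is at most $\delta+Cr^\alpha\le C\delta$. Changing variables gives
\[
\TVpt(g)-\TVpt(u)\ge H-\int_\delta^H\frac{\phi(\tau)}\tau\dd y-C\delta,\qquad
\|u-g\|_p\le\eps+Cr^{\alpha+1/p}\le C\eps .
\]
Since $\delta\le\eps^\gamma$, this proves \eqref{eq:slopes}.

By \eqref{eq:young} and \eqref{eq:slopes}, for all $t>0$ and all simple $\tau$,
\[
\int_0^H\Bigl(1-\frac{\phi(\tau)+y^p/t}\tau\Bigr)\dd y\le Ct^s .
\]
Enumerate the positive rationals, and let $\tau(y)$ maximize the integrand among the first $k$ of them. As $k\to\infty$, monotone convergence yields $R_H(t)\le Ct^s$. Now apply Lemma~\ref{lem:layer}(i).
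\end{proof}

\subsection{Which inputs are minimizers?}

\subsubsection{Linear jump cost}

Here horizontal levels must be replaced by lines $L(x)=\sigma x+\ell$ of all slopes. To account for the free boundary values, extend every function on $I$ to $\R$ by repeated reflection across the endpoints. The extensions have period $T=2|I|$; norms are still taken on $I$.

A \emph{cap} is a pair $(A,L)$, where $L$ is affine and $A$ is a bounded component of $\{g_*>L\}$ (an upper cap) or of $\{g^*<L\}$ (a lower cap). It lies \emph{under} a function $v\ge0$ if $|g-L|\le v$ almost everywhere on $A$. Let $Y_\sigma=(0,|\sigma|T)$ for $\sigma\ne0$, and $Y_0=\R$. Define
\begin{equation}\label{eq:caps}
\mathcal C(v)=\int_\R\int_{Y_\sigma}\#\{\text{caps on the line $\sigma x+\ell$ lying under $v$}\}\dd\ell\dd\nu(\sigma),
\end{equation}
where horizontal caps are counted modulo $T$. The following criterion is a packing condition of Carleson type.

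\begin{theorem}\label{thm:convex}
For every $g\in\BV(I)$, $p\in[1,\infty]$ and $\gamma>0$,
\[
\Lambda_\phi(g)\le\sup_{v\in L^p(I),\ v\ge0,\ v\ne0}\frac{\mathcal C(v)}{\|v\|_p^\gamma}\le2\Lambda_\phi(g).
\]
\end{theorem}

\begin{proof}
Let $n_u(L)$ be the perimeter of $\{u>L\}$, taken in $\R$ if $\sigma\ne0$ and in $\R/T\mathbb Z$ if $\sigma=0$. Translation by $T$ changes the intercept of $L$ by $\pm\sigma T$. Hence the coarea formula over one period gives
\[
\int_{Y_\sigma}n_u(L)\dd\ell=\TV(u-\sigma x;I)+\TV(u+\sigma x;I).
\]
By Lemma~\ref{lem:crofton} and the symmetry of $\nu$,
\begin{equation}\label{eq:lines}
\TVp(g)-\TVp(u)=\frac12\int_\R\int_{Y_\sigma}\bigl(n_g(L)-n_u(L)\bigr)\dd\ell\dd\nu(\sigma).
\end{equation}
For each $\sigma$ we need only consider intercepts $\ell$ that are generic for $g-\sigma x$.

\emph{First inequality.} Let $u\in\BV(I)$ and $n_g(L)>0$. Call an excursion of $g-L$ lost if $(u-L)(g-L)\le0$ almost everywhere on it. A lost excursion is bounded, since $u$ is bounded, and it gives a cap under $|u-g|$. Deleting one term from a linear or cyclic sequence of signs removes at most two sign changes. Thus $n_g(L)-n_u(L)$ is at most twice the number of lost excursions. By \eqref{eq:lines}, $\TVp(g)-\TVp(u)\le\mathcal C(|u-g|)$.

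\emph{Second inequality.} Fix $v$. Replacing $g$ by $-g$ if necessary, assume that upper caps contribute at least half of $\mathcal C(v)$. Let $\mathcal A$ be the family of all upper caps under $v$, and put
\[
u(x)=\min\bigl\{g_*(x),\ \inf\{L'(x):(A,L')\in\mathcal A,\ x\in A\}\bigr\}.
\]
The family $\mathcal A$ is invariant under the reflections, so $u$ is the extension of its restriction to $I$. The sets $A\cap\{L'<y\}$ are open. Applying Lindel\"of's theorem for each rational $y$, we see that a countable subfamily gives the same infimum. Hence $u$ is Borel and $g-v\le u\le g$ almost everywhere. At each endpoint $e$ of $A$,
\begin{equation}\label{eq:endpoint}
g_*(e)\le L'(e)\le g^*(e).
\end{equation}
In particular $u$ is bounded.

Fix a generic line $L$ for which $\{u=L\}$ is null, and a component $V$ of $\{g_*>L\}$. Then
\[
V\cap\{u\ge L\}=\bigcap_{(A,L')\in\mathcal A}\ V\setminus\bigl(A\cap\{L'<L\}\bigr).
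\]
If $A\cap\{L'<L\}$ is nonempty, it is an interval sharing with $A$ an endpoint $e$ at which $L'(e)<L(e)$. By \eqref{eq:endpoint}, $e\notin V$. Removing this interval from $V$ therefore leaves an interval. So $V\cap\{u\ge L\}$ is an interval, possibly empty.

This interval is null if $(V,L)\in\mathcal A$, because then $u\le L$ on $V$. It is a half-line if $V$ is, because $u$ is bounded. If $V=\R$, then $\sigma=0$, and it is empty or equal to $\R$ by periodicity. Since $u\le g_*$, we conclude that
\[
n_u(L)\le n_g(L)-2\,\#\{\text{upper caps on $L$ under $v$}\}.
\]
Taking $\sigma=0$ shows that $u\in\BV(I)$. Then \eqref{eq:lines} gives
\[
\tfrac12\mathcal C(v)\le\TVp(g)-\TVp(u)\le\Lambda_\phi(g)\|v\|_p^\gamma .\qedhere
\]
\end{proof}

\subsubsection{Concave jump cost}

From now on $p<\infty$, $\alpha\in(0,1]$ and $0<\gamma\le\gamma_\alpha$. We assume that
\begin{equation}\label{eq:theta}
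\begin{gathered}
t-\theta(t)=O(t^{1+\beta})\ \text{ as }t\to0^+,\quad\text{where }\beta=\frac\gamma p\Bigl(p-1+\frac1\alpha\Bigr),\\
\text{or else}\quad\alpha=1\text{ and $\phi$ is strictly convex}.
\end{gathered}
\end{equation}
Note that $\beta<1$, and that $\theta=\Id$ always satisfies \eqref{eq:theta}.

The next lemma removes the jumps of a competitor wherever the datum is continuous. It takes the place of the local truncations of \cite{LMS}, which fail in the nonlinear setting.

\begin{lemma}\label{lem:sampling}
Assume \eqref{eq:theta}. Let $g\in\BV(U)$ be $\alpha$-H\"older on $U=(c,d)$, and let $M>0$. There are $\eps_0,C>0$ with the following property. Suppose that $u\in\BV(U)$, $\TVpt(u;U)\le M$ and $\|u-g\|_{L^p(U)}\le\eps$, with $0<\eps\le\eps_0$. Put $\delta=\eps^{\gamma_\alpha}$. Then there exist continuity points $y'\le y''$ of $u$, and a continuous piecewise affine function $\tilde u$ having the same limits as $g$ at $c$ and $d$, such that:
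\begin{enumerate}
\item $y'-c\le C\delta^{1/\alpha}$, $\ d-y''\le C\delta^{1/\alpha}$, and $|u(y')-g^+(c)|+|u(y'')-g^-(d)|\le C\delta$;
\item $\|\tilde u-g\|_{L^p(U)}\le C\eps$ and $\|\tilde u-g\|_{L^\infty(U)}\le C\delta$;
\item $\TVp(\tilde u;U)\le\TVpt(u;(y',y''))+C\eps^\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call an interval $Q\subset U$ \emph{good} if its middle third contains a continuity point $y$ of $u$ with
\[
|u(y)-g(y)|+\eps\le|Q|^\alpha .
\]
For small $\eps_0$, the interval $U$ is good. Starting from $U$, bisect every interval whose two halves are good. This process stops, since good intervals have length at least $\eps^{1/\alpha}$.

We obtain a partition into good intervals $Q_1,\dots,Q_k$, ordered from left to right. Each $Q_j$ has a half that is not good. Thus $|u-g|+\eps>(|Q_j|/2)^\alpha$ on a subset of $Q_j$ of measure $|Q_j|/6$, and
\[
\sum_j|Q_j|^{\alpha p+1}\le C\int_U(|u-g|+\eps)^p\dd x\le C\eps^p .
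\]

Choose $y_j\in Q_j$ as in the definition of goodness, and set $y_0=c$, $y_{k+1}=d$. Let $\tilde u$ be the piecewise affine interpolant of the values of $u$ at $y_1,\dots,y_k$ and of the limits of $g$ at $c,d$. Write
\[
r_j=y_{j+1}-y_j,\qquad H_j=|\tilde u(y_{j+1})-\tilde u(y_j)|\qquad(0\le j\le k).
\]
With $|Q_0|=|Q_{k+1}|=0$, we have $r_j\le|Q_j|+|Q_{j+1}|\le3r_j$. Consequently
\begin{equation}\label{eq:sampling}
\sum_jr_j^{\alpha p+1}\le C\eps^p,\qquad H_j\le Cr_j^\alpha,\qquad|\tilde u-g|\le Cr_j^\alpha\ \text{ on }(y_j,y_{j+1}).
\end{equation}
Since $\eps^p=\delta^{p+1/\alpha}$, it follows that $r_j^\alpha\le C\delta$. This proves (i) and (ii), with $y'=y_1$ and $y''=y_k$.

The two outer segments contribute at most $H_0+H_k\le C\delta\le C\eps^\gamma$ to $\TVp(\tilde u;U)$. For (iii) it remains to prove
\begin{equation}\label{eq:inner}
\sum_{j=1}^{k-1}r_j\phi(H_j/r_j)\le\TVpt(u;(y',y''))+C\eps^\gamma .
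\end{equation}
Terms with $H_j=0$ can be ignored. For the others, $\theta(H_j)/H_j$ is uniformly close to $1$ when $\eps_0$ is small.

Suppose that $\alpha=1$ and $\phi$ is strictly convex. Then $H_j/r_j\le C$ and $\phi'_-(C)<1$. So Lemma~\ref{lem:transition}(iii) gives \eqref{eq:inner}, without the error term.

Suppose instead that the first alternative in \eqref{eq:theta} holds. Lemma~\ref{lem:transition}(ii), with $z=1/2$, gives $\sum_{j=1}^{k-1}H_j\le2M+2|U|\phi^*(1/2)$. By \eqref{eq:sampling}, $\sum_jH_j^{p+1/\alpha}\le C\eps^p$. Recalling $q=\gamma/p$, we have $1+\beta=(1-q)+q(p+1/\alpha)$. H\"older's inequality now yields
\[
\sum_{j=1}^{k-1}\bigl(H_j-\theta(H_j)\bigr)
\le C\Bigl(\sum_{j=1}^{k-1}H_j\Bigr)^{1-q}\Bigl(\sum_{j=1}^{k-1}H_j^{p+1/\alpha}\Bigr)^q\le C\eps^\gamma .
\]
Then \eqref{eq:inner} follows from Lemma~\ref{lem:transition}(i).
\end{proof}

\begin{theorem}\label{thm:general}
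Let $p\in[1,\infty)$, $\alpha\in(0,1]$ and $0<\gamma\le p\alpha/(p\alpha+1)$, and assume \eqref{eq:theta}. Let $a=x_0<\dots<x_n=b$, and let $g\in\BV(I)$ be $\alpha$-H\"older on each $I_i=(x_{i-1},x_i)$. Then $\Lpt(g)<\infty$ if and only if both of the following hold:
\begin{enumerate}[label=(\alph*)]
\item $\Lambda_\phi(g|_{I_i})<\infty$ for every $i$; equivalently, the supremum in Theorem~\ref{thm:convex} is finite on every $I_i$;
\item either $\theta(H)<H$ for the height $H$ of every jump of $g$, or $\phi$ satisfies \eqref{eq:phi}.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Necessity.} Condition (b) is Proposition~\ref{prop:jump}. For (a), let $u\in\BV(I_i)$ satisfy $\TVp(u;I_i)\le\TVp(g;I_i)$, with $\eps=\|u-g\|_{L^p(I_i)}$ small and positive. Apply Lemma~\ref{lem:sampling} with $\theta=\Id$, and extend $\tilde u$ by $g$ outside $I_i$. The extension has the same jumps as $g$. Hence
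\[
\TVp(g;I_i)-\TVp(u;I_i)\le\TVpt(g)-\TVpt(\tilde u)+C\eps^\gamma\le C\eps^\gamma .
\]

\emph{Sufficiency.} Let $\TVpt(u)\le\TVpt(g)$, with $\eps=\|u-g\|_p$ small and positive, and put $\delta=\eps^{\gamma_\alpha}$. Lemma~\ref{lem:sampling} provides $y_i',y_i''$ and $\tilde u_i$ on each $I_i$. By (a),
\begin{equation}\label{eq:pieces}
\TVp(g;I_i)\le\TVp(\tilde u_i;I_i)+C\eps^\gamma\le\TVpt(u;(y_i',y_i''))+C\eps^\gamma .
\end{equation}
Fix $1\le i<n$, and set $H=|[g](x_i)|$ and $U_i=(y_i'',y_{i+1}')$. We claim that
\begin{equation}\label{eq:jumps}
\theta(H)\le\TVpt(u;U_i)+C\eps^\gamma .
\end{equation}
This is trivial if $H=0$. Otherwise, normalize so that $g^-(x_i)=0$ and $g^+(x_i)=H$. We have $|U_i|\le C\delta^{1/\alpha}\le C\delta$, and the values of $u$ at the ends of $U_i$ are within $C\delta$ of $0$ and $H$.

If $\theta(H)<H$, let $z=\theta(H)/H<1$. Since $\theta(t)/t$ is non-increasing, Lemma~\ref{lem:transition}(ii) applies with height $H-C\delta$. It gives
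\[
\TVpt(u;U_i)\ge z(H-C\delta)-C\delta\,\phi^*(z)\ge\theta(H)-C\delta ,
\]
and \eqref{eq:jumps} follows from $\delta\le\eps^\gamma$.

If $\theta(H)=H$, then \eqref{eq:phi} holds by (b). On $U_i$ we have $\dist(u,\{0,H\})\le|u-g|+C\delta$, so
\[
\int_{U_i}\dist(u,\{0,H\})^p\dd x\le C(\eps^p+\delta^{p+1/\alpha})\le C\eps^p .
\]
Lemma~\ref{lem:layer} gives $\TVpt(u;U_i)\ge H-C(\delta+t^s+\eps^p/t)$. The choice $t=\eps^{p-\gamma}$ proves \eqref{eq:jumps}.

The intervals $(y_i',y_i'')$ and $U_i$ are disjoint. Summing \eqref{eq:pieces} and \eqref{eq:jumps}, we obtain $\TVpt(g)\le\TVpt(u)+C\eps^\gamma$.
\end{proof}

Condition (a) cannot be replaced by monotonicity. Let $\phi$ be strictly convex, and let $g=x+cg_0$, with $g_0$ from Example~\ref{ex:bumps} and $c>0$ small. This function is increasing and Lipschitz. By Jensen's inequality, deleting the bumps in $U_k$ saves energy of order $k^{-2}$, while the change in $g$ is $O(2^{-k})$. So $\Lpt(g)=\infty$ for all $p$ and $\gamma$. What suffices is piecewise monotonicity in every direction seen by $\nu$.

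\begin{corollary}\label{cor:explicit}
In the setting of Theorem~\ref{thm:general}, suppose that there is $M\in L^1(\nu)$ such that, for $\nu$-almost every $\sigma$, the function $g-\sigma x$ is piecewise monotone with at most $M(\sigma)$ pieces. This holds for every $\phi$ if $g$ is convex or concave on each $I_i$.

If (b) holds, then $g$ is the unique minimizer of $\TVpt(u)+\lambda\|u-g\|_p^\gamma$ for all large $\lambda$. If (b) fails, it is not a minimizer for any $\lambda$.
\end{corollary}

\begin{proof}
We verify (a). Let $u$, $\eps$ and $\tilde u$ be as in the necessity part of the preceding proof. Comparing increments over the intervals of monotonicity gives
\[
\TV(g-\sigma x;I_i)-\TV(\tilde u-\sigma x;I_i)\le2M(\sigma)\|\tilde u-g\|_{L^\infty(I_i)} .
\]
By Lemmas~\ref{lem:crofton} and~\ref{lem:sampling},
\[
\TVp(g;I_i)-\TVp(u;I_i)\le C\eps^{\gamma_\alpha}\int_\R M\dd\nu+C\eps^\gamma\le C\eps^\gamma .
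\]
For piecewise convex or concave data, take $M=2n$.
\end{proof}

For example, the jump costs $\log(1+t)$ and $\sqrt{1+2t}-1$ used in \cite{LMS} satisfy both \eqref{eq:theta} and (b). With these costs and any $\phi$, every datum that is $\alpha$-H\"older and convex or concave on each $I_i$ is reproduced exactly for $p<\infty$, $\gamma\le\gamma_\alpha$ and large $\lambda$.

\begin{remark}[Sharpness]
\leavevmode
\begin{enumerate}
\item The range $\gamma\le\gamma_\alpha$ in Corollary~\ref{cor:explicit} cannot be enlarged. Apply Theorem~\ref{thm:notmin} to $g=c(x-a)^\alpha$ with $\phi(c)>0$.

\item For $\phi=\Id$, the order of contact in \eqref{eq:theta} is necessary. On $I=(0,1)$, let $g$ be the Cantor function with contraction ratio $2^{-1/\alpha}$; for $\alpha=1$ take $g(x)=x$. It is monotone and $\alpha$-H\"older. For $h=2^{-k}$, replace $g$ by a single jump on each of the $1/h$ intervals of generation $k$. This saves $(h-\theta(h))/h$, while $\|u-g\|_p^p\le h^{p-1+1/\alpha}$. Thus $\Lambda_{\Id,\theta}(g)<\infty$ forces $h-\theta(h)=O(h^{1+\beta})$ along dyadic $h$, and hence for all small $h$ by monotonicity.

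\item For a single step of height $H=\theta(H)$, \cite[Proposition 4.10]{LMS} shows by testing with affine ramps that $t-\phi(t)=O(t^{1-\gamma/p})$ is necessary for minimality. By Corollary~\ref{cor:explicit}, it is also sufficient when $\gamma<p/(p+1)$. It is not sufficient when $\gamma=p/(p+1)$. Indeed,
\[
\phi(t)=t-\frac{(1+t)^\gamma-1}\gamma
\]
passes that test. But $\phi^*(1-y)\sim y^{-p}/p$ as $y\to0^+$, so \eqref{eq:phi} fails.
\end{enumerate}
\end{remark}

\end{document}
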